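# Noise Thresholds for Statistical Model Checking of Unbounded Temporal Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower bound $p\le 1/2$ on the transition probabilities of an unknown finite Markov chain suffices to recognise, with high confidence, that a run has entered a bottom strongly connected component (BSCC). We determine how much observation noise this task tolerates. Each logged state may be wrong with probability at most $\eta$, and the errors are controlled by an adversary who sees the past and the current state. We prove that a BSCC can be detected if and only if $\eta<p/(1+p)$. Listing its states, and estimating the probability of Büchi properties, has the smaller threshold $p/(1+p+\sqrt{1-p})$. For prefix-independent LTL the threshold is $p^2(1+O(p))$ as $p\to0$. One monitor attains all three bounds without knowing the size of the chain. Below the second threshold its running time is polynomial in the hitting times. Just below the first, every algorithm needs exponential time on some chains with linear hitting times.

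## 1 Introduction

Statistical model checking (SMC) estimates the probability of a property from sampled runs [13]. For an unbounded property, the sampler must decide when a run has been followed long enough. Daca, Henzinger, Křetínský and Petrov [3] showed that a lower bound $p$ on the positive transition probabilities is enough for this decision. Their monitor takes the bottom component of the graph seen so far as a *candidate* for a BSCC. It stops once all states of the candidate have recurred sufficiently often.

This method relies on every observation. Suppose that a single wrong entry, carrying a name that never appears again, falls between two visits to a recurrent state. That name joins the candidate, and the monitor waits for it forever. We therefore ask how many wrong entries any method can tolerate.

We let each entry be wrong with conditional probability at most $\eta$. Subject to this bound, an adversary who knows the chain, the past and the current state decides what is logged. The adversary does not see the future. Names come from an infinite set, as no bound on the number of states is known.

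**Table 1.** Tolerable noise for $p\le1/2$. Here $\eta_1=p/(1+p)$ and $\eta_2=p/(1+p+\sqrt{1-p})$. The last impossibility result assumes $p\le1/3$.

| Task on one run | Properties estimated to any precision | Possible if | Impossible if |
|---|---|---|---|
| detect the BSCC | $\Diamond G$, where $G$ cannot be left | $\eta<\eta_1$ | $\eta\ge\eta_1$ |
| list its states | Boolean combinations of $\Box\Diamond G$ | $\eta<\eta_2$ | $\eta>\eta_2$ |
| list its transitions | prefix-independent LTL | $\eta\le p^2/(1+p)^2$ | $\eta\ge p^2/(1-p)^2$ |

**Our contribution** is the classification in Table 1, together with bounds on the running time. For chains driven by fair coins, $\eta_1=1/3$ and $\eta_2\approx0.2265$. None of the thresholds depends on the size of the chain, although real states can be exponentially rarer than forged ones.

*Example 1.* Consider a ladder $u_0,u_1,\dots,u_h$ in which each state moves one rung up or falls back to $u_0$, each with probability $1/2$. An absorbing goal lies above the top rung. For $\eta=0.1$, the log can show a nonexistent state more often than $u_3$, so frequencies do not separate real names from forged ones. Longer words are more informative. After a visit to $u_0$, the word $u_1\cdots u_j$ is traversed and correctly logged with probability at least $0.45^j$. A word of $j$ nonexistent states appears at a given position with probability at most $0.1^j$. △

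Our monitor accordingly gives each name a *score*, which measures by how much it follows some context more often than noise can explain. A candidate is a set of names whose scores exceed all others by a constant factor. The monitor has the following specification.

- **Input:** the log of one run, the bounds $p$ and $\eta<\eta_1$, and an error bound $\delta$.
- **Output:** with probability at least $1-\delta$, a non-empty subset of a BSCC that the run has already entered. If $\eta<\eta_2$, this set is the whole BSCC.

Let $R$ be the expected time to enter a BSCC, and let $H$ be the largest expected hitting time inside a BSCC. For fixed $p$ and $\eta<\eta_2$, the monitor reads $O(R+H^{1+\gamma}\log(2H/\delta))$ entries in expectation, where $\gamma\to0$ as $\eta\to0$. For $\eta_2\le\eta<\eta_1$, our bound has an extra factor exponential in the size of the BSCC. We prove that such a factor is unavoidable when $\eta$ is close to $\eta_1$.

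**Related work.** The closest work is [3], from which we take the setting, the idea of stopping at a candidate, and the ladder example. The method was later extended to decision processes and games [1] and used for restarting runs [6]. These algorithms observe the true states, as does the runtime monitor of [4]. Esparza and Grande [5] allow partial observation, but the observed propositions are correct, and their strategies give a guarantee in the limit without stopping. The monitors of Stoller et al. [11] and of Kiefer and Sistla [8] handle hidden states when a model is given. Oakley et al. [9] study an adversary who perturbs the transition probabilities of a given chain. We know of no earlier guarantee for BSCC detection in an unknown chain from corrupted observations.

Our noise model adapts Valiant's malicious errors [12]. Kearns and Li [7] showed that learning to accuracy $\varepsilon$ cannot tolerate the error rate $\varepsilon/(1+\varepsilon)$, by making two targets induce the same observations. All our lower bounds use this principle, and Theorem 4 is a sequential form of their argument. Counting symbols after contexts of variable length goes back to Rissanen [10].

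## 2 Preliminaries

Fix a countably infinite set of *names*, and numbers $0<p\le1/2$ and $0<\eta<1$. We abbreviate
$$q=p(1-\eta),\qquad \kappa=\frac{\eta}{1-\eta}.$$
The conditions $\eta<\eta_1$, $\eta<q$ and $\kappa<p$ are equivalent. Similarly, $\eta=\eta_2$ corresponds to $\kappa=1-\sqrt{1-p}$, so $\eta_2<\eta_1$.

**Definition 1 (Chain).** A *$p$-chain* $\mathcal M=(S,\mathbf P,\mu)$ consists of a finite set $S$ of names, a stochastic matrix $\mathbf P$ on $S$ whose positive entries are at least $p$, and an initial distribution $\mu$.

We write $u\to v$ if $u,v\in S$ and $\mathbf P(u,v)>0$. Paths may repeat states. A set is *closed* if no transition leaves it, and a BSCC is a non-empty, closed, strongly connected set of states. Almost every run $X_0X_1\cdots$ enters a BSCC and visits all its states infinitely often.

Let $R$ be the expected entrance time and $n$ the largest size of a BSCC. Let $H$ be the largest expected time to get from $u$ to $v$ in at least one step, over all $u,v$ in a common BSCC. Mean return times are the reciprocals of stationary probabilities, so $n\le H$.

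**Definition 2 (Log).** An *$\eta$-log* of $\mathcal M$ is a sequence $Y_0Y_1\cdots$ of random names, defined jointly with the run, such that
$$\mathbb P[X_{t+1}=v\mid\mathcal F_t]=\mathbf P(X_t,v),\qquad \mathbb P[Y_t\ne X_t\mid\mathcal F_{t-1},X_t]\le\eta .$$
Here $\mathcal F_t$ is generated by $X_0,Y_0,\dots,X_t,Y_t$.

An $\eta$-log is also an $\eta'$-log for every $\eta'\ge\eta$.

An SMC algorithm knows $p$ and $\eta$, and can evaluate the goal sets and atomic propositions on any name. In one *step* it reads the next entry of the log. It may also restart the chain, in which case Definition 2 applies to the new run conditionally on all earlier ones.

A property is *estimable* if for all $\varepsilon,\alpha>0$ some algorithm, on every $p$-chain and $\eta$-log, halts almost surely and returns the probability of the property within $\varepsilon$, with confidence $1-\alpha$. For $\Diamond G$ we consider only chains in which $G$ is closed. Some such restriction is needed, because the log can forge an initial visit to $G$ with probability $\eta$.

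We use a standard concentration bound. Let $I_t$ be finitely many adapted indicators, and let $e_t$ be their conditional means given the past. For $0<\xi\le1$ and $x>0$, each of the events
$$\sum I_t>(1+\xi)\sum e_t+x,\qquad \sum I_t<(1-\xi)\sum e_t-x \tag{1}$$
has probability at most $e^{-\xi x}$. Indeed, $\exp\big(y\sum I_t-(e^y-1)\sum e_t\big)$ has expectation at most $1$ for every real $y$. Take $y=\pm\xi$, and use $e^y-1\le y+y^2$ and Markov's inequality.

## 3 Solution for reachability

Throughout this section $\eta<\eta_1$ and $0<\delta<1$. Choose $\xi\in(0,1)$ so small that
$$a=(1-\xi)q,\qquad b=(1+\xi)\eta,\qquad \theta=(1+2\xi)\eta$$
satisfy $b<\theta<a$. Note that $a<1/2$. Fix also $c\in(0,1/2]$. The value $c=1/2$ suffices here, and Section 4 uses smaller ones. Put
$$\gamma=\frac{\ln(1/a)}{\ln(a/\theta)},\qquad c_1=\frac{ca^3}{2}\Big(\frac{c\theta}{4}\Big)^{\gamma},\qquad \rho_0=2+\frac1\xi,\qquad C=\frac{10\rho_0^\gamma}{c_1}.$$
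Constants in $O(\cdot)$ depend on $p,\eta,\xi,c$, but not on the chain or on $\delta$.

### 3.1 Scores

We split the log into consecutive *blocks* of lengths $T=2,4,8,\dots$. For a block of length $T$, let
$$\Lambda=1+\frac1\xi\ln\frac{3T^3}{p\delta}.$$

For a word $w$, let $N(w)$ be the number of its possibly overlapping occurrences in the block. For the empty word, $N(w)=T$. An occurrence of a non-empty word is *authentic* if its last position $t$ satisfies $Y_t=X_t$, and *forged* otherwise. We denote the numbers of authentic and forged occurrences by $A(w)$ and $F(w)$. The monitor sees only their sum $N(w)$.

A block is *regular* if the following hold for all words $w$, including the empty one, and all names $u,v$:
$$\begin{aligned}
F(wu)&\le bN(w)+\Lambda, &&&&\text{(R1)}\\
A(wuv)&\ge aA(wu)-\Lambda &&\text{if }u\to v, &&\text{(R2)}\\
F(wuv)&\le bF(wu)+b(1-p)A(wu)+\Lambda &&\text{if }u\to v, &&\text{(R3)}\\
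N(wuv)&\le F(wu)+bA(wu)+\Lambda &&\text{if }u\not\to v. &&\text{(R4)}
\end{aligned}$$

**Lemma 1.** *Conditionally on everything before it, a block of length $T$ is regular with probability at least $1-\delta/T$. Hence all blocks are regular with probability at least $1-\delta$.*

*Proof.* Since there are infinitely many words, we index them by their first occurrences. Fix an interval $[i,j]$ of the block and condition on $\mathcal F_j$. We apply (1) with $x=\Lambda-1$ to indicators $I_t$, where $t>j$ ranges over the block.

For (R1), write $Y_i\cdots Y_j=wu$. Let $I_t$ indicate that an occurrence of $w$ ends at $t-1$ and $Y_t=u\ne X_t$. The first requirement is void if $w$ is empty. The conditional means sum to at most $\eta N(w)$. If $[i,j]$ is the first occurrence of $wu$, then $F(wu)\le1+\sum I_t$.

For (R2), write $Y_i\cdots Y_j=wu$, and let $v$ be one of the at most $1/p$ successors of $u$. Let $I_t$ indicate that an authentic occurrence of $wu$ ends at $t-1$ and $Y_t=X_t=v$. Then $A(wuv)\ge\sum I_t$. If $[i,j]$ is the first occurrence of $wu$, the conditional means sum to at least $q(A(wu)-1)$, since only an occurrence at the very end of the block is missed.

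For (R3), write $Y_i\cdots Y_j=wuv$ with $u\to v$. Let $I_t$ indicate that an occurrence of $wu$ ends at $t-1$ and $Y_t=v\ne X_t$. Its conditional mean is at most $\eta(1-p)$ after an authentic occurrence, and at most $\eta$ after a forged one. If $[i,j]$ is the first occurrence of $wuv$, then $F(wuv)\le1+\sum I_t$.

For (R4), write $Y_i\cdots Y_j=wuv$ with $u\not\to v$. Let $I_t$ indicate that an authentic occurrence of $wu$ ends at $t-1$ and $Y_t=v$. Such an entry $Y_t$ must be wrong, so the conditional means sum to at most $\eta A(wu)$. If $[i,j]$ is the first occurrence of $wuv$, then $N(wuv)\le1+F(wu)+\sum I_t$.

Each inequality is trivial if the indexed word does not occur. Otherwise it holds outside the corresponding event in (1). There are at most $T^2(3+1/p)\le3T^2/p$ such events, each of probability at most $p\delta/(3T^3)$. Finally, $\sum_T\delta/T=\delta$. ∎

**Definition 3 (Score, candidate).** The *score* of a name $u$ in a block is
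$$\sigma(u)=\max_w\big(N(wu)-\theta N(w)\big).$$
For $k\in\{\Lambda,C\Lambda,C^2\Lambda,\dots\}$, the set $K=\{u\mid\sigma(u)>k\}$ is a *candidate of level $k$* if it is non-empty and all its members have score greater than $Ck$.

Scores are non-negative, because $w$ may be a word that does not occur. They can be computed in time polynomial in $T$, because the block has at most $T^2$ non-empty factors. In a regular block, a maximising word $w$ satisfies, by (R1),
$$A(wu)\ge(\theta-b)N(w)+\sigma(u)-\Lambda. \tag{2}$$
Thus *a name with score above $\Lambda$ is a state that the run visits during the block*.

A frequently visited state may nevertheless have a low score. We show next that this cannot be true of all states along a long path. For $\rho\ge1$, let $L(\rho)$ be the least integer $\ell\ge2$ with $ca^\ell\ge4\rho\theta^{\ell-1}$.

**Definition 4 (Anchor).** For $\rho\ge1$ and $m\ge0$, a *$(\rho,m)$-anchor* of a state $u$ is a word $w$ ending in $u$ such that
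$$N(w)\le\rho A(w)\qquad\text{and}\qquad c_1\rho^{-\gamma}A(w)-3\Lambda>m.$$

For such an anchor and $\ell\in\{L(\rho),L(\rho)+1\}$, we have
$$ca^\ell A(w)-2\theta^{\ell-1}N(w)-3\Lambda>m. \tag{3}$$
To see this, note first that $2\theta^{\ell-1}N(w)\le\frac c2a^\ell A(w)$ by the choice of $L(\rho)$. Moreover, $\ell\le3+\log_{a/\theta}\frac{4\rho}{c\theta}$, which gives $\frac c2a^\ell\ge c_1\rho^{-\gamma}$.

**Lemma 2.** *In a regular block, let $u_0$ have a $(\rho,m)$-anchor, and let $u_0\to u_1\to\dots\to u_\ell$ be a path with $\ell\in\{L(\rho),L(\rho)+1\}$. Then $\sigma(u_j)>m$ for some $j\ge1$.*

*Proof.* Let $w$ be the anchor, and write $N_j,A_j,F_j$ for the counts of the word $wu_1\cdots u_j$. Iterating (R2) and using $a<1/2$ gives
$$A_j\ge a^jA_0-2\Lambda. \tag{4}$$
Let $\sigma^*=\max_{1\le j\le\ell}\sigma(u_j)$. By the definition of scores, $N_j\le\theta N_{j-1}+\sigma^*$, and so $N_\ell\le\theta^\ell N_0+2\sigma^*$. Since $A_\ell\le N_\ell$,
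$$\sigma^*\ge\tfrac12a^\ell A_0-\tfrac12\theta^\ell N_0-\Lambda .$$
This exceeds $m$ by (3). ∎

### 3.2 BSCC detection

The gap in Definition 3 is wide enough for Lemma 2 to lead from one member of a candidate to another.

**Lemma 3.** *Let $K$ be a candidate of level $k$ in a regular block. Every member of $K$ is visited during the block and has a $(\rho_0,2k)$-anchor. Moreover, some member lies in a BSCC.*

*Proof.* Let $u\in K$, and let $w$ attain its score. Since $\sigma(u)>Ck\ge2\Lambda$, inequality (2) gives
$$A(wu)\ge(\theta-b)N(w)+\sigma(u)/2>Ck/2 .$$
In particular, $u$ is visited. We have $\rho_0(\theta-b)=\theta$ and $\rho_0\ge2$, so
$$\rho_0A(wu)\ge\theta N(w)+\sigma(u)=N(wu).$$
Furthermore, $c_1\rho_0^{-\gamma}A(wu)-3\Lambda>5k-3\Lambda\ge2k$. Hence $wu$ is the required anchor.

Now choose $u_0\in K$ with the least graph distance to the union of the BSCCs, and suppose that this distance is positive. Follow a shortest path to a BSCC, continue arbitrarily inside it, and keep the first $L(\rho_0)$ transitions. Every state after $u_0$ on this path has smaller distance. By Lemma 2, one of them has score above $2k$ and so belongs to $K$. This contradicts the choice of $u_0$. ∎

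For termination, we need anchors to appear once a BSCC has been entered.

**Lemma 4.** *Let $D\ge1$ and $W=DH^{1+\gamma}$. There is $T_0=O(W\log(2W/\delta))$ with the following property. Suppose that the run is in a BSCC $B$ just before a block of length $T\ge T_0$. Then, with conditional probability at least $3/4$, the block is regular and every state of $B$ has a $(72H,D\Lambda)$-anchor.*

*Proof.* For $T\ge3H$, the block contains at least $T/(6H)$ disjoint segments of length $\lceil2H\rceil$. Fix $u\in B$. By Markov's inequality, each segment visits $u$ with conditional probability at least $1/2$. The first such visit is logged correctly with probability at least $1-\eta\ge2/3$.

Apply (1) to the segments, with $1/2$ in place of $\xi$ and $x=T/(72H)$, and take a union bound over $B$. Except with probability $He^{-T/(144H)}$, every $u\in B$ satisfies $A(u)\ge T/(72H)$, and hence $N(u)\le72H\cdot A(u)$. The one-letter word $u$ is then the required anchor, provided that
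$$c_1(72H)^{-1-\gamma}\,T>(D+3)\Lambda .$$
Since $\Lambda=O(\log(T/\delta))$, this holds for all $T$ above a suitable $T_0=O(W\log(2W/\delta))$. Increasing the constant ensures also that $\delta/T+He^{-T/(144H)}\le1/4$. ∎

The first candidate shows that a BSCC has been entered, but it may contain transient states. The monitor therefore waits for a second one.

**Algorithm 1** RobustBSCC

```
Input: a log, and p, η, δ
entered ← false
for T = 2, 4, 8, ... do
    read the next T entries and compute their scores
    if the block has a candidate then
        K ← the candidate of least level
        if entered then return K
        entered ← true
```

**Theorem 1.** *Let $\eta<\eta_1$. On every $p$-chain and $\eta$-log, Algorithm 1 halts after $O(R+W\log(2W/\delta))$ steps in expectation, where $W=C^nH^{1+\gamma}$. With probability at least $1-\delta$, the run is then in a BSCC $B$ and $\emptyset\ne K\subseteq B$.*

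*Proof.* Suppose that all blocks are regular. By Lemma 3, the run enters a BSCC $B$ by the end of the first block with a candidate. The second such block lies inside $B$. The members of its candidate are visited during that block, so they belong to $B$. Lemma 1 gives the error bound.

For the running time, consider a block satisfying the conclusion of Lemma 4 with $D=C^n$. By Lemma 2, some state has score above $C^n\Lambda$. Only states of $B$ have scores above $\Lambda$, so at most $n-1$ other names do. One of the $n$ intervals $(C^i\Lambda,C^{i+1}\Lambda]$ with $0\le i<n$ therefore contains no score. The block has a candidate of level $C^i\Lambda$.

Let $\tau$ be the entrance time into a BSCC. The first block to which Lemma 4 applies has length $T_1\le2\max(T_0,\tau+3)$. From that block on, each block has a candidate with conditional probability at least $3/4$. Let $J$ be the number of these blocks needed to see two candidates. Conditionally on the history before them, $\mathbb P[J>j]\le j\,4^{1-j}$ for $j\ge1$, so $\mathbb E[2^J]=O(1)$. The algorithm reads at most $2^JT_1$ entries, and the expectation of this quantity is $O(R+T_0)$. ∎

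### 3.3 From one run to an estimate

**Corollary 1.** *If $\eta<\eta_1$, then $\Diamond G$ with $G$ closed is estimable.*

*Proof.* Almost surely, a run with BSCC $B$ reaches $G$ exactly when $B\subseteq G$, and otherwise $B\cap G=\emptyset$. A correct output $K$ of Algorithm 1 thus determines the outcome of the run.

Sample $n_{\rm sim}=\lceil\ln(4/\alpha)/(2\varepsilon^2)\rceil$ runs with $\delta=\alpha/(2n_{\rm sim})$, and return the fraction of positive outcomes. All outcomes are reported correctly with probability at least $1-\alpha/2$. The true outcomes are independent. By Hoeffding's inequality, their mean is within $\varepsilon$ of $\mathbb P[\Diamond G]$ with probability at least $1-\alpha/2$. ∎

## 4 Extensions

With less noise, we can say which state on the path in Lemma 2 has a high score. The reason is that along a real path the ratio of forged to authentic occurrences eventually drops to a constant. Put
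$$r=\frac{b(1-p)}{a-b},\qquad \chi=\theta(1+r).$$
As $\xi\to0$, we have
$$\frac{\chi}{a}\longrightarrow\frac{\kappa(1-\kappa)}{p-\kappa},\qquad \frac{a}{1+a}\longrightarrow\frac{p}{1+p+\kappa}. \tag{5}$$

### 4.1 Büchi properties

Let $\eta<\eta_2$. Then $(1-\kappa)^2>1-p$, that is, $\kappa(1-\kappa)<p-\kappa$. By (5), we can choose $\xi$ so small that $\chi<a$. We then take $c\le a-\chi$.

**Lemma 5.** *With these parameters, the hypotheses of Lemma 2 imply $\sigma(u_\ell)>m$.*

*Proof.* We keep the notation of Lemma 2. By (R2), (R3) and the identity $b(1-p)-ra=-rb$,
$$F_{j+1}-rA_{j+1}\le b(F_j-rA_j)+(1+r)\Lambda .$$
Hence $F_j-rA_j\le b^jN_0+2(1+r)\Lambda$. Adding $(1+r)A_j$ and multiplying by $\theta$ gives
$$\theta N_j\le\chi A_j+\theta^{j+1}N_0+2\chi\Lambda. \tag{6}$$
Together with (R2), this yields
$$N_\ell-\theta N_{\ell-1}\ge(a-\chi)A_{\ell-1}-\theta^\ell N_0-(1+2\chi)\Lambda. \tag{7}$$
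By (4), the right-hand side is at least $(a-\chi)a^{\ell-1}A_0-\theta^\ell N_0-(1+2a)\Lambda$. This exceeds $m$ by (3). ∎

**Theorem 2.** *Let $\eta<\eta_2$, with parameters as above. On every $p$-chain and $\eta$-log, Algorithm 1 halts after $O(R+H^{1+\gamma}\log(2H/\delta))$ steps in expectation. With probability at least $1-\delta$, it returns exactly the BSCC that the run has entered. Consequently, every Boolean combination of properties $\Box\Diamond G$ is estimable.*

*Proof.* Suppose that all blocks are regular. As in Theorem 1, the output satisfies $\emptyset\ne K\subseteq B$. Let $L=L(\rho_0)$. By Lemmas 3 and 5, every path of length $L$ or $L+1$ that starts in $K$ also ends in $K$. Every state of $B$ can be reached from $K$ by a path of length at least $L^2$, and every such length is a sum of terms $L$ and $L+1$. Hence $K=B$.

For the running time, consider a block satisfying the conclusion of Lemma 4 with $D=C$. Every state of $B$ ends a path of length $L(72H)$ inside $B$, so its score exceeds $C\Lambda$ by Lemma 5. All other scores are at most $\Lambda$. Thus $B$ is a candidate of level $\Lambda$, and the last paragraph of the proof of Theorem 1 applies.

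Finally, $\Box\Diamond G$ holds almost surely exactly when $B\cap G\ne\emptyset$. The proof of Corollary 1 gives estimability. ∎

By taking $\xi$ small, $\gamma$ can be brought arbitrarily close to $\ln(1/q)/\ln(q/\eta)$. For fixed $p$, this tends to $0$ with $\eta$.

### 4.2 Prefix-independent linear temporal logic

A property is *prefix-independent* if adding or deleting a finite prefix never changes its truth value. An example is $\Box\Diamond(u\wedge\mathbf Xv)$, whose value depends on the transitions of the BSCC. To find these, we score pairs of names:
$$\sigma(u,v)=\max_w\big(N(wuv)-\theta N(wu)-\theta N(w)\big).$$

Let $\eta\le p^2/(1+p)^2$, which means $\kappa(1+2p)\le p^2$. Then
$$\kappa(1-\kappa)(1+p+\kappa)<\kappa(1+p)\le p(p-\kappa).$$
By (5), we can choose $\xi$ so small that $g=a^2-\chi(1+a)$ is positive. We take $c=g$. Since $g\le a-\chi$, the conclusions of Section 4.1 still hold.

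**Lemma 6.** *With these parameters, the hypotheses of Lemma 2 imply $\sigma(u_{\ell-1},u_\ell)>m$. In a regular block, $u\not\to v$ implies $\sigma(u,v)\le2\Lambda$.*

*Proof.* Substitute $A_{\ell-1}\ge aA_{\ell-2}-\Lambda$ into (7), and subtract (6) for $j=\ell-2$. With (4), we obtain
$$\begin{aligned}
\sigma(u_{\ell-1},u_\ell)&\ge gA_{\ell-2}-2\theta^{\ell-1}N_0-(1+a+3\chi)\Lambda\\
&\ge ga^{\ell-2}A_0-2\theta^{\ell-1}N_0-(1+a+3\chi+2g)\Lambda .
\end{aligned}$$
Since $3\chi+2g\le3a^2$ and $a<1/2$, the last coefficient is below $3$. The first claim now follows from (3).

If $u\not\to v$, then (R4) and (R1) give $N(wuv)\le bN(w)+bN(wu)+2\Lambda$ for every $w$. As $b<\theta$, the second claim follows. ∎

**Theorem 3.** *Let $\eta\le p^2/(1+p)^2$, with parameters as above. Let Algorithm 1 also return $E=\{(u,v)\in K^2\mid\sigma(u,v)>2\Lambda\}$, computed in its last block. The time bound of Theorem 2 holds, and with probability at least $1-\delta$ the pair $(K,E)$ is the graph of the BSCC entered. Consequently, every prefix-independent LTL property is estimable.*

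*Proof.* Suppose that all blocks are regular, so that $K=B$. By Lemma 6, $E$ contains only transitions. Conversely, each transition of $B$ ends a path of length $L(\rho_0)$ inside $B$. By Lemmas 3 and 6, its score exceeds $2k\ge2\Lambda$.

Let $\varphi$ be prefix-independent, and let $f(u)$ be its probability from state $u$. Then $f(X_t)=\mathbb P[\varphi\mid X_0,\dots,X_t]$, which converges almost surely to the truth value of $\varphi$ by Lévy's zero–one law. Every state of $B$ recurs, so $f$ equals that truth value throughout $B$. Whether an LTL formula has positive probability in a finite chain depends only on the labelled graph [2, Ch. 10]. Hence $(K,E)$ determines the outcome of the run, and the proof of Corollary 1 applies. ∎

## 5 Lower bounds

Our lower bounds hold for a task weaker than estimation. An algorithm *separates* a property if, on every $p$-chain where the property has probability $i\in\{0,1\}$ and on every $\eta$-log, it answers $i$ with probability at least $2/3$. The reductions above turn each monitoring task of Table 1 into such an algorithm. The impossibility results therefore apply to those tasks too.

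In each construction, a restart produces an independent copy of the run and its log. Entries not mentioned are logged correctly.

### 5.1 The three thresholds

**Theorem 4.** *If $\eta\ge\eta_1$, no algorithm separates $\Diamond\mathit{goal}$, even when $\mathit{goal}$ is absorbing.*

*Proof.* Consider the infinite ladder that starts in $u_0$, where $u_j$ moves to $u_{j+1}$ with probability $p$ and to $u_0$ otherwise. Replace each entry by $u_0$ independently with probability $\eta$. Given the earlier entries, an entry differs from $u_0$ with probability at most $p(1-\eta)\le\eta$. The resulting sequence is therefore an $\eta$-log of the chain $\mathcal M_0$ whose only state is $u_0$.

On this log, a separating algorithm answers $0$ with probability at least $2/3$. For some $h$, it does so within $h$ steps with probability above $1/2$.

Cut the ladder by replacing $u_{h+1}$ with the absorbing state $\mathit{goal}$, and log it in the same way. This finite $p$-chain reaches $\mathit{goal}$ almost surely. The first $h$ steps of the algorithm have the same distribution as before, so it errs with probability above $1/2$. ∎

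**Theorem 5.** *If $\eta>\eta_2$, no algorithm separates $\Box\Diamond\mathit{goal}$.*

*Proof.* By lowering $\eta$ we may assume $\eta_2<\eta<\eta_1$. Both chains below start in $u_0$ and cycle through layers $0,\dots,h$, where $h\ge2$. Layer $0$ consists of $u_0$.

In $\mathcal M_1$, layer $j\ge1$ is $\{u_j,v_j\}$. For $j<h$, the state $u_j$ moves to $u_{j+1}$ with probability $p$ and to $v_{j+1}$ otherwise, while $v_j$ moves to $v_{j+1}$. Layer $h$ returns to $u_0$. We set $\mathit{goal}=u_h$. The chain $\mathcal M_0$ is obtained by deleting $u_h$ and sending $u_{h-1}$ to $v_h$. The property has probability $i$ in $\mathcal M_i$.

In layers $1,\dots,h-1$, both logs swap the two names independently with probability $\eta$. Let $x_j$ be the conditional probability that $\mathcal M_1$ is in $u_j$, given the entries before layer $j$. Then $x_1=p$, and Bayes' rule gives
$$x_{j+1}\le f(x_j),\qquad f(x)=\frac{px}{x+\kappa(1-x)} .$$
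The function $f$ is increasing, and $1/f(x)=(1-\kappa)/p+\kappa/(px)$. Since $\kappa<p$, its iterates from $p$ converge to $(p-\kappa)/(1-\kappa)$. This limit is below $\kappa$ because $\eta>\eta_2$. We can thus fix $h$ such that $x_h\le\kappa$ after every sequence of entries.

In layer $h$, the log of $\mathcal M_1$ replaces $u_h$ by $v_h$ with probability $\eta$. It therefore shows $u_h$ with conditional probability $(1-\eta)x_h\le\eta$. The log of $\mathcal M_0$ computes $x_h$ from its own earlier entries and forges $u_h$ with the same probability. Both are $\eta$-logs, and they have the same distribution. ∎

**Theorem 6.** *If $p\le1/3$ and $\eta\ge p^2/(1-p)^2$, no algorithm separates $\Box\Diamond(u\wedge\mathbf Xv')$, where $u,v'$ are distinct names.*

*Proof.* Both chains start in $s$ and cycle through the layers $\{s\}$, $\{u,v\}$, $\{u',v'\}$. In both, $v$ moves to $v'$.

In $\mathcal M_0$, the state $s$ moves to $u$ with probability $p$, and $u$ always moves to $u'$. In $\mathcal M_1$, the state $s$ moves to $u$ with probability $p/(1-p)\le1/2$, and $u$ moves to $v'$ with probability $p$. Both are $p$-chains, and the property has probability $i$ in $\mathcal M_i$.

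Log $\mathcal M_1$ without errors. In $\mathcal M_0$, log $v$ as $u$ independently with probability $p^2/(1-p)^2$. In both logs, each cycle independently shows $uu'$ with probability $p$, shows $uv'$ with probability $p^2/(1-p)$, and shows $vv'$ otherwise. ∎

### 5.2 Exponential time near the first threshold

Below $\eta_1$, noise alone cannot imitate a long ladder. It can do so with the help of a few real states, whose visits can in turn be forged.

**Theorem 7.** *For every $p\le1/2$ there is $\eta^*<\eta_1$ such that the following holds for all $\eta\in[\eta^*,\eta_1)$ and all odd $h\ge3$. There are a strongly connected $p$-chain with $2h+1$ states and $H\le(h+1)(1+p^{-2})$, and an $\eta$-log of it, on which every algorithm separating $\Diamond\mathit{goal}$ for absorbing $\mathit{goal}$ takes at least $p^{-h}/36$ steps in expectation.*

*Proof.* **The chains.** Two chains $\mathcal M_0$ and $\mathcal M_1$ cycle through layers $0,\dots,h$. Layer $0$ consists of the initial state $s$, which moves to $u_1$ with probability $p$ and to $v_1$ otherwise. Layer $h$ returns to $s$. For $1\le j<h$, the transitions below have probability $p$, and all remaining probability from layer $j$ goes to $v_{j+1}$.

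| | $j$ odd | $j$ even |
|---|---|---|
| $\mathcal M_0$ | $u_j\to z_{j+1}$ and $v_j\to z_{j+1}$ | $z_j\to u_{j+1}$ |
| $\mathcal M_1$ | $u_j\to u_{j+1}$ and $v_j\to z_{j+1}$ | $u_j\to u_{j+1}$ |

The odd layers of $\mathcal M_0$ are $\{u_j,v_j\}$, and its positive even layers are $\{z_j,v_j\}$. It thus has $2h+1$ states. Each cycle visits any given state with probability at least $p^2$, which gives the bound on $H$.

We construct $\eta$-logs of $\mathcal M_0$ and $\mathcal M_1$ with the same distribution. Their errors depend only on the current state and the earlier entries. After an odd layer $j$, let $\beta$ be the conditional probability that $\mathcal M_1$ is in $u_j$, given the log. We maintain the invariant $\beta\le3/4$. Put
$$\zeta=q^2/\eta,\qquad \nu=q+\eta-\zeta .$$
For $\eta\le\eta_1$ we have $\zeta\ge q\ge\eta\ge\nu$. At $\eta=\eta_1$ these four numbers coincide and $\kappa=p$.

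The symbol (†) below marks finitely many inequalities that are strict at $\eta=\eta_1$ and do not involve $h$. By continuity, they all hold on some interval $[\eta^*,\eta_1]$. This defines $\eta^*$.

**Layer 1.** Both logs swap $u_1$ and $v_1$ with probability $\eta$. Then
$$\beta\le\frac{q}{q+(1-p)\eta}<\frac34,\tag{†}$$
since the fraction equals $1/(2-p)\le2/3$ at $\eta_1$.

**An even layer.** We drop the layer index. Given the log so far, the states $(v,z,u)$ have probabilities $(1-p,\,p,\,0)$ in $\mathcal M_0$ and $(1-p,\,(1-\beta)p,\,\beta p)$ in $\mathcal M_1$. We have $\nu>3q/4$ (†). Hence $\nu>p\eta$, and
$$\psi=\frac{\nu-\beta q}{1-\beta p}$$
is non-negative. Also $\psi\le\eta$, because $\nu\le\eta$ and $q\ge p\eta$. The errors are as follows.

- In $\mathcal M_0$, log $z$ as $u$ with probability $\eta$. Log $v$ as $z$ with probability $(\zeta-q)/(1-p)$, and as $u$ with probability $(\nu-p\eta)/(1-p)$. The last two numbers sum to $\eta$.
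- In $\mathcal M_1$, log $u$ as $z$ with probability $\eta$. Log each of $v$ and $z$ as $u$ with probability $\psi$. Log $v$ as $z$ with probability $\eta-\psi$.

In both logs, the entries $(v,z,u)$ then have probabilities $((1-p)(1-\eta),\,\zeta,\,\nu)$.

**The following odd layer.** Let $x_i$ be the conditional probability that $\mathcal M_i$ now moves to $u$, given the log. Bayes' rule gives these values.

| last entry | $x_0$ | $x_1$ | $(x_0,x_1)$ at $\eta_1$ |
|---|---|---|---|
| $v$ | $0$ | $0$ | $(0,0)$ |
| $z$ | $pq/\zeta=\kappa$ | $\beta p^2\eta/\zeta$ | $(p,\beta p^2)$ |
| $u$ | $p^2\eta/\nu$ | $\beta pq/\nu$ | $(p^2,\beta p)$ |

One value equals $\kappa$ identically. The others are largest for $\beta=3/4$, and are then below $\kappa$ (†). Thus $(1-\eta)x_i\le\eta$ in all cases.

Both logs replace $u$ by $v$ with probability $\eta$. By replacing $v$ by $u$ with a suitable probability in $[0,\eta]$, the log of $\mathcal M_i$ can show $u$ with any probability in $[(1-\eta)x_i,\ \eta+(1-2\eta)x_i]$. Both intervals contain
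$$d=\eta+(1-2\eta)\min(x_0,x_1),$$
and we let both logs show $u$ with probability $d$.

It remains to check the invariant. If the new entry is $v$, the new value of $\beta$ is $\eta x_1/(1-d)$. This is at most $1/2$, because $\eta x_1\le1/6$ and $1-d\ge(1-x_1)(1-\eta)\ge1/3$.

If the new entry is $u$, the new value is $(1-\eta)x_1/d$. This increases with $x_1$, so we may assume that the old value is $3/4$. At $\eta_1$, the three rows of the table then give $0$, at most $3p/4$, and $\frac34\eta/d$ with $d>\eta$. Each of these is below $3/4$ (†). This completes the construction of the two logs.

**The time bound.** Obtain $\mathcal M_2$ from $\mathcal M_1$ by sending $u_h$ to the absorbing state $\mathit{goal}$, and keep the rules for its log. This chain reaches $\mathit{goal}$ almost surely. Executions of an algorithm on $\mathcal M_1$ and $\mathcal M_2$ can be coupled to agree until $u_h$ is visited. Each cycle reaches $u_h$ with probability at most $p^h$, so the executions differ within $t$ steps with probability at most $tp^h$.

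A separating algorithm answers $0$ on $\mathcal M_2$ with probability at most $1/3$. On $\mathcal M_1$, and hence on $\mathcal M_0$, it therefore answers $0$ within $t$ steps with probability at most $1/3+tp^h$. Yet on $\mathcal M_0$ it must answer $0$ with probability at least $2/3$. For $t=p^{-h}/6$, it thus takes more than $t$ steps with probability at least $1/6$. ∎

## 6 Discussion and conclusion

Without noise, a sufficiently strong candidate reveals at once that a BSCC has been entered, which states it has, and which transitions it has. With noise, these three tasks have different thresholds. Detection needs only that correctly logged paths become rarer more slowly than forged ones. Listing the states needs each single state to stand out, even after the adversary has diluted its context with forged occurrences. Listing the transitions is harder still, because one wrong entry can forge a pair that a real run produces with probability about $p^2$.

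**Conclusion.** A lower bound on the transition probabilities still suffices for SMC of long-run properties under adversarial noise, at rates that depend on this bound alone. We have located two thresholds exactly and a third asymptotically. Our analysis is theoretical, and we have not optimised the constants of the monitor.

We leave open the boundary case $\eta=\eta_2$ and the exact threshold for prefix-independent LTL. We also leave open the noise rate at which detection stops being polynomial, which Theorems 2 and 7 place in $[\eta_2,\eta^*]$. Finally, Lemma 1 uses the fact that the adversary cannot see the future, so logs that are altered after the run has finished need a separate analysis.
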